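\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ep}{\epsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ls}{l_{\mathrm s}}
\newcommand{\hl}{\hat\lambda}

\begin{document}
\title{Minimax rates for network SDEs with nuisance drift under small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of interaction parameters from $n$ trajectories of a network SDE on $p$ nodes, with in-degree at most $k$, noise level $s$ and an unknown nuisance drift of size $\delta$. Identifiability is assumed only at time zero, through an eigenvalue bound $\lambda$. For small noise and sufficiently many independent initial states, we show that the minimax error has the exact order
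\[
k\delta\lambda^{-1/2}+ks\,n^{-1/2}\lambda^{-3/4}.
\]
The number of nodes and the out-degrees can be arbitrarily large.

For noise of order $\ep$, Iafrate, Yoshida and Iacus obtained rates $\ep^\gamma$ with $\gamma<1/4$ on graphs of logarithmic degree. We determine the optimal exponent in their model. It is at least twice theirs under their mixing condition, and at least four times theirs under independence. We prove gains by these same factors for their minimum-distance estimator. We also recover an unknown graph whose size is exponential in a power of $1/\ep$.
\end{abstract}

\section{Introduction}

A network stochastic differential equation describes a system in which each component is driven by its parents in a directed graph. The statistical tasks are to estimate the strength of the interactions and, if the graph is unknown, to find its edges. In large systems the fitted model will usually omit part of the drift, and the interactions may be only weakly identified.

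Iafrate, Yoshida and Iacus \cite{IYI} proposed a small-noise framework that includes both difficulties. Their rates of convergence concern $n$ repeated observations of
\[
dX^i_t=\sum_{j\in N_i}\big\{\theta^{ij}\psi^{ij}(X^i_t,X^j_t)+\delta V^{ij}(t,X^i_t,X^j_t)\big\}\,dt+\sigma^i_t\,dw^i_t,\qquad i=1,\dots,p,
\]
where the features $\psi^{ij}$ are known and the functions $V^{ij}$ are not. The noise has order $\ep$, the nuisance has size $\delta=\ep^\alpha$, and the covariance of the features at time zero is bounded below by $\lambda\asymp\ep^\beta$. Write $n\asymp\ep^{-\nu}$. Their main rate theorem \cite[Theorem 4.11]{IYI} gives an error $o_P(\ep^\gamma)$ for a minimum-distance estimator, under balance conditions that force
\begin{equation}\label{eq:g0}
\gamma<\gamma_0:=\tfrac14\min\{(\alpha\wedge1)-\ls,\ \nu\}-\tfrac\beta2 .
\end{equation}
Here $\ls>0$ accounts for Gronwall factors that are exponential in the degrees. The theorem requires logarithmic degrees and polynomial $p$, and $\gamma_0$ is always below $1/4$. No lower bound is given there.

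Our main result is the minimax rate for this model. Let $k$ bound the in-degrees and let $s$ be the noise level. With independent initial states, small noise and $n$ at least of order $k/\lambda$ up to a logarithm, the rate is
\begin{equation}\label{eq:rate}
\frac{k\delta}{\lambda^{1/2}}+\frac{ks}{n^{1/2}\lambda^{3/4}},
\end{equation}
up to constants independent of $p,k,n,s,\delta,\lambda$ (Corollary \ref{cor:minimax}). The power $3/4$ replaces the power $1/2$ familiar from regression. It arises because a feature of size $\sqrt\lambda$ can be carried to zero by the flow in time $\sqrt\lambda/k$.

In the scaling of \cite{IYI} we obtain the optimal exponents (Corollary \ref{cor:exp}):
\begin{align}
\gamma_1&=\min\Big\{\alpha-\frac\beta2,\ \frac\nu2-\beta\Big\}
&&\text{under the mixing condition of \cite{IYI},}\label{eq:g1}\\
\gamma_2&=\min\Big\{\alpha-\frac\beta2,\ 1+\frac\nu2-\frac{3\beta}4,\ 2+\frac\nu2-\beta\Big\}
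&&\text{under independence, if $\nu>\beta$.}\label{eq:g2}
\end{align}
Whenever $\gamma_0>0$, we have $\gamma_1\ge2\gamma_0$ and $\gamma_2\ge4\gamma_0$. Both new exponents can exceed $1$. Two further results complete the comparison. Theorem \ref{thm:md} improves \eqref{eq:g0} by the same factors for the minimum-distance estimator itself. Theorem \ref{thm:graph} recovers an unknown graph even when $\log p$ grows like a power of $1/\ep$, whereas \cite[Theorem 5.3]{IYI} requires $p=o(\ep^{-1/2})$.

Among related work, small-noise inference in fixed dimension is treated in \cite{Kut,DI}. Graph recovery for stationary linear SDEs is studied in \cite{BIM}. Minimax rates for sparse Ornstein--Uhlenbeck drifts are known for one long path \cite{DS} and for independent paths \cite{Nak}; those models are linear and correctly specified. Identifiability of a graph together with its interaction kernel is proved in \cite{LGD} under a coercivity condition along the trajectories.

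Our estimator borrows several classical ideas. We match the integrated equation, as in \cite{DK}. We use earlier values of the features as instruments, as is done for a stationary trajectory in \cite{RBD}. We project out nuisance directions, as in partially linear regression \cite{Spe}, and our update is a clipped Landweber step \cite{Lan}. The new step is to combine these over dyadic time windows. Only a few directions can lose their information during a short window, and only these have to be estimated from still shorter windows. This yields the sharp dependence on $k$.

Section \ref{sec:model} states the model. Section \ref{sec:general} defines the estimator and bounds its error given the initial states. Section \ref{sec:rates} contains the minimax results and Section \ref{sec:graph} treats graph recovery. Proofs are in Section \ref{sec:proofs}.

\section{Network SDE model}\label{sec:model}

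Fix $T>0$ and $L\ge2$. The letters $C,c$ denote positive constants that depend only on $L$ and $T$. We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean and Frobenius norms, and $|\cdot|_\op$ for the operator norm.

Node $i\in[p]$ has a set of parents $N_i\subset[p]$, which may contain $i$, with $|N_i|\le k$ and $1\le k\le p$. On a stochastic basis $(\Omega,\F,(\F_t),\PP)$ with independent Wiener processes $w^{m,i}$, we observe on $[0,T]$ continuous adapted processes satisfying
\begin{equation}\label{eq:model}
dX^{m,i}_t=\sum_{j\in N_i}\big\{\theta^{ij}\psi^{ij}(X^{m,i}_t,X^{m,j}_t)+\delta V^{ij}(t,X^{m,i}_t,X^{m,j}_t)\big\}\,dt+\sigma^{m,i}_t\,dw^{m,i}_t
\end{equation}
for $m\in[n]$ and $i\in[p]$. Here $\delta\in[0,1]$. The following two conditions hold throughout.

\begin{enumerate}[label=(A\arabic*)]
\item The functions $\psi^{ij}(x)$ and $V^{ij}(t,x)$ are continuous, bounded in absolute value by $L(1+|x|_\infty)$, and $L$-Lipschitz in $x\in\R^2$ for $|\cdot|_\infty$. Moreover $|\theta^{ij}|\le L$ and $|X_0^{m,i}|\le L$.
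\item The unknown processes $\sigma^{m,i}$ are progressively measurable and, for a known $s>0$,
\[
|\sigma^{m,i}_t|\le s\Big(1+|X^{m,i}_t|+\frac1k\sum_{j\in N_i}|X^{m,j}_t|\Big).
\]
\end{enumerate}
Condition (A1) is (A1$'$) of \cite{IYI}. Their noise condition implies (A2) with $s$ a constant multiple of $k\ep$, and their bounded-noise case corresponds to $s=\ep$. With $\theta^i=(\theta^{ij})_{j\in N_i}$, we use their loss
\[
\rho(\vartheta,\theta)^2=\frac1p\sum_{i\in[p]}|\vartheta^i-\theta^i|^2 .
\]
The graph is known until Section \ref{sec:graph}.

\paragraph{The equation of one node.}
Fix $i$ and suppress it from the notation. Define the matrix $\Phi_t\in\R^{n\times N_i}$ and the vectors $Y_t,b_t,M_t\in\R^n$ by
\begin{align*}
(\Phi_t)_{mj}&=n^{-1/2}\psi^{ij}(X^{m,i}_t,X^{m,j}_t),&
(Y_t)_m&=n^{-1/2}(X^{m,i}_t-X^{m,i}_0),\\
(b_t)_m&=n^{-1/2}\delta\sum_{j\in N_i}V^{ij}(t,X^{m,i}_t,X^{m,j}_t),&
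(M_t)_m&=n^{-1/2}\int_0^t\sigma^{m,i}_u\,dw^{m,i}_u .
\end{align*}
A bar denotes a time average, $\bar f_t=t^{-1}\int_0^tf_u\,du$. Then \eqref{eq:model} reads
\begin{equation}\label{eq:reg}
Y_t/t=\bar\Phi_t\theta^i+\bar b_t+M_t/t .
\end{equation}
Our bounds are expressed through
\[
R_1(\lambda)=\frac{k\delta}{\lambda^{1/2}},\qquad
R_2(\lambda)=\frac{ks}{n^{1/2}\lambda^{3/4}},\qquad
R_3(\lambda)=\frac{ks^2}{n^{1/2}\lambda},\qquad
R=R_1+R_2+R_3\log(2k).
\]

\section{General error bound given the initial states}\label{sec:general}

This section makes no assumption on the law of the initial states. We write $\|W\|_q=\E[|W|^q\mid\F_0]^{1/q}$. Let $x^{m,i}_t$ solve \eqref{eq:model} with $\sigma=0$ and the same initial states, and let $\Phi^\circ_t$ be $\Phi_t$ with $x$ in place of $X$. Both are $\F_0$-measurable, and they enter only the analysis. On short time intervals they approximate the observed quantities with constants that do not depend on the graph.

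\begin{lemma}\label{lem:short}
Let $q\ge2$, and let $t\in[0,T]$ be $\F_0$-measurable with $kt\le1$ and $qs^2t\le8$.
\begin{enumerate}[label=(\roman*)]
\item For all $m,i$ we have $|x^{m,i}_t-X^{m,i}_0|\le Ckt$ and $\|X^{m,i}_t-x^{m,i}_t\|_q\le Cs\sqrt{qt}$. The first bound also holds for each column of $\Phi^\circ_t-\Phi_0$, and the second for each column of $\Phi_t-\Phi^\circ_t$.
\item We have $\|b_t\|_q\le Ck\delta$, and $\|\Gamma M_t\|_q\le Cs\sqrt{qt/n}\,|\Gamma|$ for every $\F_0$-measurable matrix $\Gamma$ with $n$ columns.
\end{enumerate}
\end{lemma}
\noindent See Section \ref{pf:short} for the proof.

We now construct the estimator of $\theta^i$, for a node with $d=|N_i|\ge1$. Put
\[
\hl=\hl_i=1\wedge\lambda_{\min}(\Phi_0^\top\Phi_0).
\]
If $\hl=0$, set $\hat\theta^i=0$. Otherwise let $H=(\Phi_0^\top\Phi_0)^{-1}\Phi_0^\top$, so that $H\Phi_0=I$ and $|H|_\op\le\hl^{-1/2}$. The window lengths are
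\begin{equation}\label{eq:tau}
\tau=\frac{T\wedge1}{k}\min\Big\{\hl^{1/2},\frac{\hl}{s^2}\Big\},\qquad \tau_\ell=2^{-\ell}\tau\quad(\ell\ge1).
\end{equation}
Lemma \ref{lem:short} applies for all $t\le\tau$ and $2\le q\le8$.

\paragraph{Nuisance directions.}
Let $d_\ell=\lfloor4^{-\ell}d\rfloor$ and $g_\ell=\lceil(1+d_\ell)^{1/4}\rceil$. Partition $[-L,L]^2$ into $g_\ell^2$ equal squares $Q$, and define the $n\times dg_\ell^2$ matrix
\[
(U_\ell)_{m,(j,Q)}=n^{-1/2}\,1\{(X^{m,i}_0,X^{m,j}_0)\in Q\}.
\]
Let $P_\ell$ be the orthogonal projection onto $d_\ell$ leading left singular vectors of $HU_\ell$, chosen measurably, and put $H_\ell=(I-P_\ell)H$. These projections keep the nuisance error from accumulating over the windows.

\begin{lemma}\label{lem:nuis}
For all $\ell\ge1$, $\ \|H_\ell\bar b_{\tau_\ell}\|_4\le CR_1(\hl)\{(1+d_\ell)^{-1/4}+2^{-\ell/2}\}$.
\end{lemma}
\noindent This is proved in Section \ref{pf:nuis}.

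\paragraph{Combining the windows.}
Define
\[
A_\ell=H_\ell\bar\Phi_{\tau_\ell},\qquad Z_\ell=H_\ell Y_{\tau_\ell}/\tau_\ell,\qquad
J=\min\{\ell\ge1:|A_\ell-I|_\op\le1/2\}.
\]
The index $J$ is finite, because $P_\ell=0$ for large $\ell$ and the paths are continuous. Start from $\vartheta_J=A_J^{-1}Z_J$ and pass to longer windows by
\begin{equation}\label{eq:rec}
\vartheta_\ell=\vartheta_{\ell+1}+G_\ell(Z_\ell-A_\ell\vartheta_{\ell+1}),\qquad
G_\ell=(I\vee A_\ell^\top A_\ell)^{-1}A_\ell^\top,
\end{equation}
for $\ell=J-1,\dots,1$. Here $I\vee B$ is obtained from the symmetric matrix $B$ by raising to $1$ all eigenvalues below $1$. Finally, $\hat\theta^i$ is the Euclidean projection of $\vartheta_1$ onto $[-L,L]^d$. The construction uses only linear algebra and does not require $\delta$.

\begin{theorem}\label{thm:general}
Under (A1) and (A2), for every node $i$ with $N_i\neq\emptyset$,
\[
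\E\big[|\hat\theta^i-\theta^i|^2\mid\F_0\big]^{1/2}\le C\,R(\hl_i)\qquad\text{on }\{\hl_i>0\}.
\]
\end{theorem}
\noindent Section \ref{pf:general} contains the proof.

\section{Identifiability and minimax rates}\label{sec:rates}

\subsection{Upper bounds under repeated measurements}

From now on $\lambda\in(0,1]$, and $R,R_1,R_2,R_3$ without an argument are evaluated at $\lambda$. We use one identifiability condition and one of two dependence conditions.
\begin{enumerate}
\item[(L)] For every node with parents, $\E[\Phi_0^\top\Phi_0]\succeq\lambda I$.
\item[(B1)] Let $\mathsf a(h)$ be the supremum of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over $A\in\sigma(X^m_0)$, $B\in\sigma(X^{m'}_0)$ and $m'-m\ge h$, where $X_0^m=(X_0^{m,i})_{i\in[p]}$. Then $\sum_{h=0}^{n-1}(1-h/n)\mathsf a(h)\le L$.
\item[(B2)] The vectors $X_0^1,\dots,X_0^n$ are independent.
\end{enumerate}
A second-moment matrix dominates every expected conditional covariance, so condition (L) of \cite{IYI} implies ours with $\lambda\asymp\ep^\beta$. Condition (B1) is their pairwise mixing condition, with the bound uniform in $\ep$ as in their proofs. Put
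\[
\varpi=\frac{k^2}{n\lambda^2}\quad\text{under (B1)},\qquad
\varpi=k\,e^{-cn\lambda/k}\quad\text{under (B2)}.
\]

\begin{lemma}\label{lem:gram}
Let $\Psi$ consist of at most $2k$ columns of $\Phi_0$, with $\E[\Psi^\top\Psi]\succeq\lambda I$. Under (B1) or (B2), $\PP(\lambda_{\min}(\Psi^\top\Psi)<\lambda/2)\le C\varpi$. Under (B1), each entry of $\Psi^\top\Psi$ has variance at most $C/n$.
\end{lemma}
\noindent See Section \ref{pf:gram}. The case of more than $k$ columns is needed in Section \ref{sec:graph}.

\begin{theorem}\label{thm:upper}
Under (A1), (A2), (L) and either (B1) or (B2),
\[
\E\rho(\hat\theta,\theta)^2\le\max_i\E|\hat\theta^i-\theta^i|^2\le C(R^2+k\varpi).
\]
\end{theorem}
\noindent This is deduced from Theorem \ref{thm:general} at the end of Section \ref{pf:general}.

\subsection{Lower bounds and optimal rates}

A \emph{design} consists of a graph, features and a law of the initial states that satisfy (A1) and (L). The estimator may depend on the design. The unknowns $(\theta,V,\sigma)$ range over all choices allowed by (A1) and (A2). We say that a design \emph{forces the error} $a$ if
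\[
\inf_{\vartheta}\ \sup_{\theta,V,\sigma}\ \PP\big(\rho(\vartheta,\theta)\ge c\,(a\wedge1)\big)\ge\tfrac18,
\]
where the infimum is over all estimators.

\begin{theorem}\label{thm:lower}
Fix $n,k,s,\delta,\lambda$.
\begin{enumerate}[label=(\roman*)]
\item For every $p\ge k$, some design satisfying (B2) forces the error $R_1$.
\item For every $p\ge3k$, some design satisfying (B2) forces the error $R_2\vee(R_3/\sqrt k)$.
\item For every $p\ge16(4n\lambda^2+5)$, some design satisfying (B1) forces the error $1/(\lambda\sqrt n)$.
\end{enumerate}
\end{theorem}
The constructions are in Section \ref{pf:lower}. They all have $|\sigma|\le s$, and they satisfy (L) in the stronger covariance form used in \cite{IYI}.

\begin{corollary}\label{cor:minimax}
Suppose that $p\ge3k$, $s\log(2k)\le\lambda^{1/4}$, $R_1+R_2\le1$ and
\[
n\ge C\,\frac k\lambda\log\frac{2k}{R_1+R_2}.
\]
Then, with the first supremum taken over the designs that satisfy (B2),
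\[
c\,(R_1+R_2)\le\sup_{\text{designs}}\ \inf_\vartheta\ \sup_{\theta,V,\sigma}\big\{\E\rho(\vartheta,\theta)^2\big\}^{1/2}\le C\,(R_1+R_2).
\]
The upper bound is attained by $\hat\theta$.
\end{corollary}
Indeed, $R_3=s\lambda^{-1/4}R_2$, so the hypotheses give $R\le R_1+2R_2$ and $k\varpi\le(R_1+R_2)^2$. Theorem \ref{thm:upper} and Theorem \ref{thm:lower}(i)--(ii) then give the two inequalities. This proves \eqref{eq:rate}, including for degrees that grow like a power of $1/s$.

For the comparison with \cite{IYI}, let $\ep\to0$ with
\begin{equation}\label{eq:scaling}
\delta=\ep^\alpha,\qquad\lambda\asymp\ep^\beta,\qquad n\asymp\ep^{-\nu},\qquad k=\ep^{-o(1)},\qquad s=\ep^{1+o(1)},
\end{equation}
where $\alpha,\nu>0$ and $\beta\ge0$. Their balance condition (B3) implies \eqref{eq:scaling}. It also requires $\nu>4\gamma+2\beta$, and a constant $c_1>3\beta+6\gamma$ with $\ls+\gamma+(c_1+\beta)/2<\alpha\wedge1$. Eliminating $c_1$ gives \eqref{eq:g0}.

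\begin{corollary}\label{cor:exp}
Assume \eqref{eq:scaling}. Let $\gamma_*=\gamma_1$ under (B1), and let $\gamma_*=\gamma_2$ under (B2) with $\nu>\beta$.
\begin{enumerate}[label=(\roman*)]
\item If $\gamma<\gamma_*$, then $\ep^{-\gamma}\rho(\hat\theta,\theta)\to0$ in $L^2$, uniformly in $p$, the design and $(\theta,V,\sigma)$.
\item If $\gamma>\gamma_*\vee0$, there are designs for which no estimator $\vartheta$ satisfies $\ep^{-\gamma}\rho(\vartheta,\theta)\to0$ in probability uniformly in $(\theta,V,\sigma)$. They can be chosen with in- and out-degrees at most one and with $p$ at most polynomial in $1/\ep$.
\end{enumerate}
\end{corollary}
To see this, note that the exponents of $R_1,R_2,R_3$ are the three entries of \eqref{eq:g2}. Under (B1), $\sqrt{k\varpi}$ has exponent $\nu/2-\beta$, which is smaller than the last two of them. Under (B2) with $\nu>\beta$, it decays faster than every power of $\ep$. Theorem \ref{thm:upper} now gives (i). Theorem \ref{thm:lower} with $k=1$ and the smallest admissible $p$ gives (ii).

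\begin{remark}
The dependence on $k$ is not settled in two cases. If $s\log(2k)>\lambda^{1/4}$, the bounds under (B2) can differ by a factor $\sqrt k\log(2k)$. Under (B1), we do not know the best power of $k$ in the term $k\varpi$. Neither gap affects the two corollaries.
\end{remark}

\subsection{The minimum-distance estimator}

Let $z(\vartheta)$ solve \eqref{eq:model} with parameter $\vartheta$, $V=0$, $\sigma=0$ and the observed initial states. The estimator $\tilde\theta^r$ of \cite{IYI} minimizes
\[
\mathcal H^r(\vartheta)=\sup_{t\le T}\Big\{\frac1{np}\sum_{m,i}|X^{m,i}_t-z^{m,i}_t(\vartheta)|^r\Big\}^{1/r}
\]
over a compact set that contains $\theta$ and has coordinates in $[-L,L]$. For $r=\infty$ the mean is replaced by a maximum. Let $\mathsf o$ be the largest out-degree. Let $K$ be a constant such that every $\theta^{ij}\psi^{ij}$ satisfies the growth and Lipschitz bounds of (A1) with $K$ in place of $L$.

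\begin{theorem}\label{thm:md}
Assume (A1), (A2), (L) and \eqref{eq:scaling}. Suppose that $p$ is at most polynomial in $1/\ep$, that $1+\mathsf o=\ep^{-o(1)}$, and that $e^{2KTk}=O(\ep^{-\ls})$ with $0\le\ls<\alpha\wedge1$. Let $r\in[2,\infty]$. Then $\ep^{-\gamma}\rho(\tilde\theta^r,\theta)\to0$ in probability whenever
\begin{align*}
\gamma&<\min\{(\alpha\wedge1)-\ls,\ \nu/2\}-\beta&&\text{under (B1)},\\
\gamma&<(\alpha\wedge1)-\ls-\beta&&\text{under (B2) with }\nu>\beta.
\end{align*}
\end{theorem}
The proof is in Section \ref{pf:md}. The hypotheses of \cite[Theorem 4.11]{IYI} imply those of the first case, with the same $\ls$. Indeed, one can take for $K$ their constant $C_1$, and their sparsity condition gives $e^{4C_1Tk}=O(\ep^{-\ls})$ and $\mathsf o=O(\log(1/\ep))$. The two bounds on $\gamma$ are at least $2\gamma_0$ and $4\gamma_0$, respectively, and they coincide when $\nu\ge2$.

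\section{Graph recovery}\label{sec:graph}

Now the sets $N_i=\{j:\theta^{ij}\ne0\}$ are unknown, with $|N_i|\le k$. Features satisfying (A1) are given for all pairs $(i,j)$. We regard $\theta^i$ as a vector in $\R^p$ and give $\Phi_t$ all $p$ columns. Equation \eqref{eq:reg} and Lemmas \ref{lem:short} and \ref{lem:gram} remain valid, with the same proofs. We replace (L) by a sparse version.
\begin{enumerate}
\item[(L$'$)] For every node, $\E|\Phi_0v|^2\ge\lambda|v|^2$ whenever $v$ has at most $2k$ nonzero entries.
\end{enumerate}
This is weaker than (L) for the complete candidate graph. Given $\eta\in(0,1)$, set
\[
q=2+\log(p/\eta),\qquad t_0=c_0\min\Big\{\frac{\lambda^{1/2}}{k^{3/2}},\ \frac{\lambda}{kqs^2}\Big\},
\]
where $c_0=c_0(L,T)\le T\wedge1$ is a sufficiently small positive constant. Let $\Pi_S$ be the orthogonal projection onto the span of the columns of $\Phi_0$ indexed by $S$. Let $\check\theta^i$ be a measurable minimizer of
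\begin{equation}\label{eq:sparse}
\max_{|S|\le2k}\big|\Pi_S(Y_{t_0}/t_0-\bar\Phi_{t_0}\vartheta)\big|
\end{equation}
over the vectors $\vartheta\in[-L,L]^p$ with at most $k$ nonzero entries. This is a combinatorial relative of the Dantzig selector \cite{CT}.

\begin{theorem}\label{thm:graph}
Assume (A1), (A2) and (L$'$). Put $\eta'=Cp^3k^2/(n\lambda^2)$ under (B1), and $\eta'=(2p)^{2k+2}e^{-cn\lambda/k}$ under (B2). With probability at least $1-\eta-\eta'$,
\[
\max_i|\check\theta^i-\theta^i|\le\Lambda:=C\big(R_1+k^{1/4}q^{1/2}R_2+qR_3\big).
\]
Let $\theta_{\min}$ be the smallest nonzero $|\theta^{ij}|$. On the same event, $N_i=\{j:|\check\theta^{ij}|>h\}$ for all $i$ and every threshold $h$ with $\Lambda\le h<\theta_{\min}-\Lambda$.
\end{theorem}
\noindent We prove this in Section \ref{pf:graph}.

\begin{remark}
Assume \eqref{eq:scaling}, let $\theta_{\min}$ be bounded below, and take $\eta=\ep$ and $h=1/\log(1/\ep)$. The conditions of \cite[Theorem 5.3(ii)]{IYI} imply $p=o(\ep^{-1/2})$ and $n\lambda^2/p^6\to\infty$. Under (B1), Theorem \ref{thm:graph} gives consistent recovery for every polynomial $p$, provided that $\alpha>\beta/2$ and $n\lambda^2/(p^3k^2)\to\infty$. Under (B2) with $\alpha>\beta/2$, it allows $\log p=O(\ep^{-a})$ whenever
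\[
0<a<\min\{\nu-\beta,\ 2+\nu-3\beta/2,\ 2+\nu/2-\beta\}.
\]
We do not claim that these conditions are optimal, or that \eqref{eq:sparse} can be minimized in polynomial time when $k$ grows.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorems \ref{thm:general} and \ref{thm:upper}}\label{pf:general}

We work on $\{\hl>0\}$. By \eqref{eq:reg},
\[
Z_\ell=A_\ell\theta^i+u_\ell+\xi_\ell,\qquad u_\ell=H_\ell\bar b_{\tau_\ell},\qquad\xi_\ell=H_\ell M_{\tau_\ell}/\tau_\ell .
\]
Put $E_\ell=A_\ell-I$, $F_\ell=I-G_\ell A_\ell$ and $e_\ell=\vartheta_\ell-\theta^i$.

\paragraph{A pathwise bound.}
We drop the index $\ell$ for a moment. The singular values of $G$ have the form $a/(1\vee a^2)$, so $|G|_\op\le1$. Let $\Pi$ be the spectral projection of $A^\top A$ for the interval $[0,1]$. Then $F=\Pi(I-A^\top A)$, so $|F|_\op\le1$. Moreover $I-A^\top A=-E^\top-A^\top E$ and $|\Pi A^\top|_\op\le1$. Hence
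\begin{equation}\label{eq:F}
|Fv|\le|Ev|+|E^\top v|\qquad(v\in\R^d).
\end{equation}
We also have $G=G(A-E)=I-F-GE$.

For $\ell<J$, the recursion \eqref{eq:rec} gives $e_\ell=F_\ell e_{\ell+1}+G_\ell(u_\ell+\xi_\ell)$. By the last identity, this is
\[
e_\ell-\xi_\ell=F_\ell(e_{\ell+1}-\xi_{\ell+1})+F_\ell(\xi_{\ell+1}-\xi_\ell)+G_\ell(u_\ell-E_\ell\xi_\ell).
\]
At the starting index, $e_J-\xi_J=A_J^{-1}(u_J-E_J\xi_J)$ and $|A_J^{-1}|_\op\le2$. Define
\[
W_\ell=\sum_{\ell'\in\{\ell,\ell+1\}}\big(|E_\ell\xi_{\ell'}|+|E_\ell^\top\xi_{\ell'}|\big).
\]
Iterating and using \eqref{eq:F}, we obtain
\[
|e_1|\le|\xi_1|+2\sum_{\ell\ge1}1\{J\ge\ell\}\,(|u_\ell|+W_\ell).
\]
With $\pi_\ell=\PP(J\ge\ell\mid\F_0)^{1/4}$, H\"older's inequality gives
\begin{equation}\label{eq:sum}
\|e_1\|_2\le\|\xi_1\|_2+2\sum_{\ell\ge1}\pi_\ell\big(\|u_\ell\|_4+\|W_\ell\|_4\big).
\end{equation}

\paragraph{Bounds for one window.}
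Write $E_\ell=E^\circ_\ell+E'_\ell$, where
\[
E^\circ_\ell=-P_\ell+H_\ell(\bar\Phi^\circ_{\tau_\ell}-\Phi_0),\qquad
E'_\ell=H_\ell(\bar\Phi_{\tau_\ell}-\bar\Phi^\circ_{\tau_\ell}).
\]
The matrix $E^\circ_\ell$ is $\F_0$-measurable. Let $y_\ell=2^{-\ell}\sqrt d$. By Lemma \ref{lem:short}(i) and \eqref{eq:tau},
\begin{equation}\label{eq:E}
|E^\circ_\ell|\le\sqrt{d_\ell}+Ck\tau_\ell(d/\hl)^{1/2}\le Cy_\ell,\qquad
\|E'_\ell\|_8\le Cs(d\tau_\ell/\hl)^{1/2}\le C2^{-\ell/2}.
\end{equation}
Put $v_0=s\{k/(n\hl\tau)\}^{1/2}$, so that $v_0\le C\{R_2(\hl)+R_3(\hl)\}$. For $\ell'\in\{\ell,\ell+1\}$, apply Lemma \ref{lem:short}(ii) with $\Gamma=H_{\ell'}$ and with $\Gamma=E^\circ_\ell H_{\ell'}$. This gives
\[
\|\xi_{\ell'}\|_8\le\frac{Cs\sqrt d}{(n\hl\tau_\ell)^{1/2}},\qquad
\|E^\circ_\ell\xi_{\ell'}\|_4\le\frac{Cs\,y_\ell}{(n\hl\tau_\ell)^{1/2}}\le C2^{-\ell/2}v_0 .
\]
The matrix $E'_\ell$ depends on the noise, so for it we use H\"older's inequality:
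\[
\|E'_\ell\xi_{\ell'}\|_4\le\|E'_\ell\|_8\|\xi_{\ell'}\|_8\le CR_3(\hl).
\]
The same bounds hold with the transposes of $E^\circ_\ell$ and $E'_\ell$. Therefore
\begin{equation}\label{eq:W}
\|\xi_1\|_2\le Cv_0,\qquad\|W_\ell\|_4\le C\{2^{-\ell/2}v_0+R_3(\hl)\}.
\end{equation}

\paragraph{Summing over the windows.}
For $\ell\ge2$, the event $J\ge\ell$ implies $|E_{\ell-1}|>1/2$. Markov's inequality and \eqref{eq:E} then give
\[
\pi_\ell\le C\{(y_\ell\wedge1)+2^{-\ell/2}\},
\]
and this bound is trivial for $\ell=1$. Hence $\sum_\ell\pi_\ell\le C\log(2k)$. Since $1+d_\ell\ge1\vee y_\ell^2$ and $(y_\ell)$ is geometric,
\[
\sum_\ell\pi_\ell(1+d_\ell)^{-1/4}\le C\sum_\ell\big\{(y_\ell\wedge y_\ell^{-1/2})+2^{-\ell/2}\big\}\le C .
\]
Inserting these bounds, Lemma \ref{lem:nuis} and \eqref{eq:W} into \eqref{eq:sum}, we get
\[
\|e_1\|_2\le C\{R_1(\hl)+v_0+R_3(\hl)\log(2k)\}\le CR(\hl).
\]
Projection onto $[-L,L]^d$ does not increase the error. This proves Theorem \ref{thm:general}.

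For Theorem \ref{thm:upper}, note that $R(\hl_i)\le2R(\lambda)$ on $\{\hl_i\ge\lambda/2\}$. The complement has probability at most $C\varpi$ by Lemma \ref{lem:gram}, and $|\hat\theta^i-\theta^i|^2\le4L^2k$ always holds. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

\paragraph{Part (i).}
We may assume $\delta>0$. Let $N_i=\{i,\dots,i+k-1\}$ modulo $p$, let $\psi^{ij}(x,y)=\sqrt\lambda\,y$, and let all initial values be independent uniform signs. The features of each node have covariance $\lambda I$. Put $a=R_1\wedge1$ and $\sigma=s$. Compare the choice $\theta=0$, $V=0$ with the choice
\[
\theta^{ij}=a\,1\{i=j\},\qquad V^{ij}(t,x,y)=-\frac{a\sqrt\lambda}{k\delta}\,x .
\]
Both satisfy (A1), and in both the drift vanishes identically. The observations thus have the same law, while the parameters are at distance $a$. Under one of the two choices, any estimator has error at least $a/2$ with probability at least $1/2$.

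\paragraph{Part (ii).}
Divide the nodes into $k$ sources, $k$ relays and $p-2k$ targets, and take $V=0$. All initial values are independent. They are uniform on $\{\pm1\}$ for sources, uniform on $\{\pm\sqrt\lambda\}$ for relays, and zero for targets. Sources have no parents and no noise. Each target has the relays as parents, $\sigma=s$, and
\[
\psi^{ij}(x,y)=\phi(y):=\operatorname{sgn}(y)\big(\sqrt\lambda-\big||y|-\sqrt\lambda\big|\big)_+ .
\]
The function $\phi$ is $1$-Lipschitz, bounded by $\sqrt\lambda$, and zero for $|y|\ge2\sqrt\lambda$. The initial features of a target have covariance $\lambda I$.

Let $t_*=\min\{\sqrt\lambda/k,\lambda/s^2\}$. We define the relays in one of two ways.
\begin{itemize}
\item If $t_*=\sqrt\lambda/k$, each relay has no noise and has the sources as parents, with coefficients $1$ and features $2+y$. These features have covariance $I$. The relay increases at speed at least $k$, so it is at least $2\sqrt\lambda$ from time $3t_*$ on.
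\item Otherwise each relay has no parents. It has $\sigma=s$ until it reaches $\pm2\sqrt\lambda$, and $\sigma=0$ afterwards. By optional stopping, the mean duration of the first phase is at most $3\lambda/s^2=3t_*$.
\end{itemize}
In both cases (A1), (A2), (L) and (B2) hold, and every relay $j$ satisfies
\[
\E\int_0^T\phi(X^{m,j}_t)^2\,dt\le3\lambda t_* .
\]

We now use Assouad's argument \cite[Chapter 2]{Tsy}. Let the $N=k(p-2k)$ coefficients of the targets range over $\{\pm a\}$, where $a=1\wedge\{s/(12n\lambda t_*)^{1/2}\}$. The paths of the sources and relays do not depend on these coefficients. Given those paths, the targets are independent Brownian motions with deterministic drifts. By the Cameron--Martin formula, changing one sign produces a Kullback--Leibler divergence of at most
\[
\frac{(2a)^2}{2s^2}\,3n\lambda t_*\le\frac12 .
\]
By Pinsker's inequality, the total variation distance is at most $1/2$. Under the uniform prior, any estimator therefore gets each sign wrong with probability at least $1/4$. The number of wrong signs is at most $N$ and has mean at least $N/4$, so it is at least $N/8$ with probability at least $1/8$. On that event
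\[
\rho^2\ge\frac{a^2N}{8p}\ge\frac{a^2k}{24}.
\]
It remains to note that $s\{k/(n\lambda t_*)\}^{1/2}=R_2\vee(R_3/\sqrt k)$.

\paragraph{Part (iii).}
Take $N_i=\{i\}$, $\psi^{ii}(x,y)=x$, $V=0$ and $\sigma=0$. Divide $[n]$ into consecutive runs of length $\lceil1/\lambda\rceil$, the last one possibly shorter. Call each run active with probability $\lambda$, independently. The number $\kappa$ of active runs has mean at most $n\lambda^2+1$.

Given the active runs, we use the standard linear construction of pairwise independent bits. Let $g\ge0$ be the least integer with $2^g>\kappa$, so that $2^g\le2\kappa+1$. Label the active runs by distinct nonzero vectors of $\mathbb F_2^g$, and draw $\omega_1,\dots,\omega_p$ independently and uniformly from $\mathbb F_2^g$. Set $X_0^{m,i}=2$ if $m$ lies in an active run whose label $v$ satisfies $\langle\omega_i,v\rangle=1$. Set $X_0^{m,i}=0$ otherwise.

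Each $X_0^{m,i}$ equals $2$ with probability $\lambda/2$, so its variance is at least $\lambda$ and (L) holds. Given the active runs, two vectors $X_0^m$ and $X_0^{m'}$ from different runs are independent, and the law of each depends only on whether its own run is active. They are therefore independent unconditionally. Moreover $\PP(X_0^m=0)\ge1-\lambda$. Every event in $\sigma(X_0^m)$ thus has probability at most $\lambda$ or at least $1-\lambda$, which gives $\mathsf a(h)\le\lambda$. Hence $\sum_h\mathsf a(h)\le\lambda\lceil1/\lambda\rceil\le2$, and (B1) holds.

Put $\pi=1/(4n\lambda^2+5)$. By Markov's inequality, $2^{-g}\ge\pi$ with probability at least $1/2$. Given such a $g$, the number $D$ of nodes with $\omega_i=0$ is binomial with mean at least $p\pi\ge16$. By Chebyshev's inequality, $D\ge p\pi/2$ with conditional probability at least $3/4$. All paths of these $D$ nodes vanish, whatever their parameters.

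Give the $\theta^{ii}$ independent uniform priors on $\{\pm1\}$. Conditionally on the variables above and on the parameters of the other nodes, any estimator gets at least half of these $D$ signs wrong with probability at least $1/2$. Thus $\rho^2\ge\pi/4$ with probability at least $3/16$. \qed

\subsection{Proof of Theorem \ref{thm:md}}\label{pf:md}

\paragraph{The contrast at the true parameter.}
Write $z=z(\theta)$ and $\mathcal H=\mathcal H^\infty(\theta)$. Gronwall's inequality gives $1+|z^{m,i}_t|\le B:=(1+L)e^{KTk}$. Let $\zeta$ be the first time at which $\max_{m,i}|X^{m,i}_t-z^{m,i}_t|\ge1$, or $T$ if there is none. Up to time $\zeta$, the nuisance drift is at most $2Lk\delta B$ in absolute value, and $|\sigma^{m,i}|\le3sB$.

By the exponential martingale inequality and a union bound, with probability at least $1-\ep$ all $np$ stochastic integrals are bounded on $[0,\zeta]$ by $CsB\sqrt{\log(2np/\ep)}$. On this event, Gronwall's inequality gives
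\[
\sup_{t\le\zeta}\max_{m,i}|X^{m,i}_t-z^{m,i}_t|
\le Ce^{2KTk}\big(k\delta+s\sqrt{\log(2np/\ep)}\big)\le\ep^{(\alpha\wedge1)-\ls-o(1)} .
\]
For small $\ep$ the right side is below $1$. Then $\zeta=T$, and the same bound holds for $\mathcal H$.

\paragraph{A linear identifiability bound.}
Let $h=\tilde\theta^r-\theta$ and $\Delta=z(\tilde\theta^r)-z$. Since $r\ge2$ and $\mathcal H^r(\tilde\theta^r)\le\mathcal H^r(\theta)\le\mathcal H$,
\begin{equation}\label{eq:Delta}
\sup_{t\le T}\frac1{np}\sum_{m,i}|\Delta^{m,i}_t|^2\le4\mathcal H^2 .
\end{equation}
For node $i$, let $\Psi_t$ and $\tilde\Psi_t$ be the feature matrices along $z$ and $z(\tilde\theta^r)$. Lemma \ref{lem:short}(i) with $V=0$ gives $|\Psi_t-\Phi_0|\le\sqrt\lambda/4$ for $t\le t_1:=c\sqrt\lambda\,k^{-3/2}$. The two differential equations give
\[
t_1\bar\Psi_{t_1}h^i=n^{-1/2}(\Delta^{m,i}_{t_1})_{m\in[n]}-\int_0^{t_1}(\tilde\Psi_t-\Psi_t)(\tilde\theta^r)^i\,dt .
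\]
If $\hl_i\ge\lambda/2$, the left side has norm at least $t_1\sqrt\lambda\,|h^i|/4$. The squared norm of the integrand is at most
\[
\frac{Ck}n\sum_m\sum_{j\in N_i}\big(|\Delta^{m,i}_t|^2+|\Delta^{m,j}_t|^2\big).
\]
By \eqref{eq:Delta}, its average over $i$ is at most $Ck(k+\mathsf o)\mathcal H^2$. For the remaining nodes we use $|h^i|^2\le4L^2k$. As $kt_1\le1$, we conclude that
\[
\rho(\tilde\theta^r,\theta)^2\le\frac{Ck^3(1+\mathsf o)}{\lambda^2}\,\mathcal H^2+\frac{Ck}p\,\#\{i:N_i\ne\emptyset,\ \hl_i<\lambda/2\}.
\]
By Lemma \ref{lem:gram}, the last term has mean at most $Ck\varpi$. This is $\ep^{\nu-2\beta-o(1)}$ under (B1), and it is smaller than every power of $\ep$ under (B2) with $\nu>\beta$. Together with the bound on $\mathcal H$, this proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:graph}}\label{pf:graph}

Let $\Omega_0$ be the event that $|\Phi_0v|^2\ge\lambda|v|^2/2$ for all nodes and all $v$ with at most $2k$ nonzero entries. There are at most $(2p)^{2k}$ supports. Under (B2), the bound $2ke^{-cn\lambda/k}$ from the proof of Lemma \ref{lem:gram} and a union bound give $\PP(\Omega_0^c)\le\eta'$. Under (B1), note that $\Omega_0$ holds as soon as the $p^3$ entries of the matrices $\Phi_0^\top\Phi_0$ are all within $\lambda/(4k)$ of their means. The variance bound of Lemma \ref{lem:gram} and Chebyshev's inequality again give $\PP(\Omega_0^c)\le\eta'$.

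For each node and each $S$ with $|S|\le2k$, choose an $\F_0$-measurable $1/2$-net of the unit sphere in the range of $\Pi_S$, with at most $5^{2k}$ points. Then $|\Pi_Sy|\le2\max_u|u^\top y|$, where $u$ runs over the net. We combine Lemma \ref{lem:short} with Markov's inequality in the form $\PP(|W|>e\|W\|_{q'}\mid\F_0)\le e^{-q'}$. We take $q'=3q$ for $\bar b_{t_0}$ and the columns of $\bar\Phi_{t_0}-\Phi_0$, and $q'=5kq$ for the variables $u^\top M_{t_0}$. Both choices satisfy $q's^2t_0\le8$. Since $\log(10p)\le1.2q$, the total failure probability is at most
\[
2p^2e^{-3q}+(10p)^{3k}e^{-5kq}\le\eta .
\]
Outside these failures, for every node, each column of $\bar\Phi_{t_0}-\Phi_0$ has norm at most $C(kt_0+s\sqrt{qt_0})\le C\sqrt{c_0\lambda/k}$, and
\[
\Xi:=\max_{|S|\le2k}|\Pi_S(\bar b_{t_0}+M_{t_0}/t_0)|\le C\big(k\delta+s\sqrt{kq/(nt_0)}\big).
\]
Let $v=\check\theta^i-\theta^i$ and let $S$ be its support, so that $|S|\le2k$. The criterion \eqref{eq:sparse} equals $\Xi$ at $\theta^i$, and hence is at most $\Xi$ at $\check\theta^i$. Since $\Pi_S\Phi_0v=\Phi_0v$, on $\Omega_0$ we obtain
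\[
2\Xi\ge|\Pi_S\bar\Phi_{t_0}v|\ge|\Phi_0v|-|(\bar\Phi_{t_0}-\Phi_0)v|
\ge\big(2^{-1/2}-C\sqrt{c_0}\big)\sqrt\lambda\,|v|\ge\tfrac12\sqrt\lambda\,|v|
\]
for small $c_0$. Substituting the value of $t_0$ gives $|v|\le\Lambda$. The statement on thresholding follows at once. \qed

\subsection{Proof of Lemma \ref{lem:short}}\label{pf:short}

We use the Burkholder--Davis--Gundy inequality in the following form \cite{CK}. For a real continuous local martingale $S$ with $S_0=0$ and for $q\ge2$, the $L^q$ norm of $S_t$ is at most an absolute constant times $\sqrt q$ times the $L^q$ norm of $\langle S\rangle_t^{1/2}$. Applying this to $1_AS$ for $A\in\F_0$ gives the conditional version. With Minkowski's inequality in $L^{q/2}$, we obtain for $\F_0$-measurable $a\in\R^n$
\begin{equation}\label{eq:bdg}
\Big\|\sum_ma_m\int_0^t\sigma^{m,i}_u\,dw^{m,i}_u\Big\|_q^2\le Cq\sum_ma_m^2\int_0^t\|\sigma^{m,i}_u\|_q^2\,du .
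\end{equation}

Let $f(u)=1+\max_{m,i}\|X^{m,i}_u\|_q$. By (A1) and (A2), at time $u$ each drift coefficient has norm at most $Ckf(u)$, and $\|\sigma^{m,i}_u\|_q\le2sf(u)$. Hence, for $u\le t$,
\[
f(u)^2\le C+C(k^2t+qs^2)\int_0^uf(u')^2\,du' .
\]
Since $(k^2t+qs^2)t\le9$, Gronwall's inequality gives $f\le C$ on $[0,t]$. To ensure that $f$ is finite in this argument, stop the process when it leaves a ball, and then let the radius grow, using Fatou's lemma.

The same argument with $\sigma=0$ bounds $x$, and therefore $|x^{m,i}_t-X^{m,i}_0|\le Ckt$. Next, $f_1(u)=\max_{m,i}\|X^{m,i}_u-x^{m,i}_u\|_q$ satisfies
\[
f_1(u)\le Ck\int_0^uf_1(u')\,du'+Cs\sqrt{qu},
\]
so $f_1(t)\le Cs\sqrt{qt}$.

Finally, every random vector satisfies $\|W\|_q^2\le\sum_j\|W_j\|_q^2$. With this inequality, the column bounds follow from the Lipschitz condition, and the bound on $b_t$ follows from the growth condition. The bound on $\Gamma M_t$ follows from \eqref{eq:bdg}, applied to each row of $\Gamma$. \qed

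\subsection{Proof of Lemma \ref{lem:nuis}}\label{pf:nuis}

Let $t\le\tau_\ell$, and let $b^0_t$ be $b_t$ with $X_0$ in place of $X_t$. By (A1), Lemma \ref{lem:short}(i) and \eqref{eq:tau},
\[
\|b_t-b^0_t\|_4\le Ck\delta(kt+s\sqrt t)\le Ck\delta\,2^{-\ell/2}.
\]
Let $(a_t)_{(j,Q)}$ be the value of $V^{ij}(t,\cdot)$ at the centre of $Q$. Then
\[
|a_t|\le C\sqrt d\,g_\ell,\qquad|b^0_t-\delta U_\ell a_t|\le Cd\delta/g_\ell .
\]
Each row of $U_\ell$ has exactly $d$ nonzero entries, so $|U_\ell|^2=d$ and $|HU_\ell|^2\le d/\hl$. The norm $|H_\ell U_\ell|_\op$ is the $(d_\ell+1)$-th singular value of $HU_\ell$, and is therefore at most $\{d/(\hl(1+d_\ell))\}^{1/2}$. Combining these bounds,
\[
\|H_\ell b_t\|_4\le\frac{Ck\delta}{\hl^{1/2}}\Big(2^{-\ell/2}+\frac1{g_\ell}+\frac{g_\ell}{(1+d_\ell)^{1/2}}\Big).
\]
Substitute the value of $g_\ell$ and average over $t\in[0,\tau_\ell]$. \qed

\subsection{Proof of Lemma \ref{lem:gram}}\label{pf:gram}

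The matrix $\Psi^\top\Psi$ is a sum of $n$ positive semidefinite matrices of rank at most one. The $m$-th is a function of $X_0^m$, with entries bounded by $C/n$ and operator norm at most $Ck/n$.

Under (B1), we use the inequality $|\operatorname{Cov}(W,W')|\le4\mathsf a\,\|W\|_{L^\infty}\|W'\|_{L^\infty}$, valid for variables whose $\sigma$-fields have mixing coefficient at most $\mathsf a$ \cite{Ibr}. It shows that each entry of $\Psi^\top\Psi$ has variance at most $C/n$. Thus $\E|\Psi^\top\Psi-\E\Psi^\top\Psi|^2\le Ck^2/n$, and Markov's inequality gives the claim.

Under (B2), we use the matrix Chernoff bound \cite[Theorem 1.1]{Tro}. Let $S$ be a sum of independent positive semidefinite $d\times d$ matrices of operator norm at most $B$, and let $\mu=\lambda_{\min}(\E S)$. Then $\PP(\lambda_{\min}(S)\le\mu/2)\le de^{-\mu/(8B)}$. Here $d\le2k$, $\mu\ge\lambda$ and $B=Ck/n$, so the probability in question is at most $2ke^{-cn\lambda/k}$. \qed

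\end{document}
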